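# Stein Factors for Diffusions without Third Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method converts bounds on the solution of a Poisson equation, the *Stein factors*, into bounds on distances between distributions. Gorham, Duncan, Vollmer, and Mackey derived uniform Stein factors from the Wasserstein decay of an Itô diffusion, using Bismut–Elworthy–Li formulas for the second and third derivatives of its semigroup. We give a short proof that uses no such formula and no third derivative. The Hessian bound, with the same explicit constants, comes from the Itô isometry. The Hölder bound then follows because the semigroup moves each second derivative of the solution by only $O(\sqrt t)$ in time $t$. Both bounds are obtained for $C^2$ coefficients and all Lipschitz test functions.

**Keywords:** Stein factors, Itô diffusion, Poisson equation, Wasserstein decay, Hölder regularity.

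## 1 Introduction

Let $\mathcal P_1$ be the class of distributions on $\mathbb R^d$ with full support, a $C^1$ density, and a finite mean. Suppose that a target $P\in\mathcal P_1$ is invariant for a diffusion with generator $\mathcal A$ and semigroup $(P_t)_{t\ge0}$. To compare another distribution with $P$ by Stein's method, one needs bounds on the derivatives of a solution $u_h$ of $\mathcal Au_h=h-\mathbb E_P[h(Z)]$, uniformly over $1$-Lipschitz $h$.

The main theorem of Gorham, Duncan, Vollmer, and Mackey [12, Thm. 5] supplies such bounds when the diffusion couples quickly. It controls the gradient of $u_h$, its Hessian, and the Hölder constants of its Hessian. The proof [12, Apps. B, C, I, J] first establishes strong continuity of the semigroup on a weighted Banach space. It then differentiates the Bismut–Elworthy–Li formula to obtain three terms for $\nabla^2P_th$ and eleven for $\nabla^3P_th$. These are estimated with three derivative flows and two derivatives of the inverse diffusion coefficient, and the two estimates are interpolated.

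Our primary contribution is to show that the third-order analysis can be dropped. Let $w$ be a second directional derivative of $u_h$. The estimates that bound $w$ already give
$$\sup_x|w(x)-P_tw(x)|\le C\sqrt t\qquad\text{for } t\le1 .$$
Now $P_t$ turns a function bounded by $\sqrt t$ into a $C$-Lipschitz function. Hence each term of the telescoping series
$$w=P_1w+\sum_{t=1/2,\,1/4,\,\dots}P_t(w-P_tw)$$
is $C$-Lipschitz, while the sizes of the terms decrease geometrically. Summing gives the Hölder bound.

As a second contribution, we obtain both of the required smoothing estimates from the Itô isometry for a single martingale. The inverse diffusion coefficient enters only through its norm and is never differentiated. The Poisson equation itself follows from Fubini's theorem.

The shorter argument also proves more. It removes all assumptions on third derivatives, requires $h$ only to be Lipschitz, and gives a Hessian bound with no exponential factors.

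Section 2 states the theorem. The statement in [12] needs two qualifications, and Section 3 shows by example that neither can be avoided. Section 4 discusses related work and the origins of the ideas used. The proof occupies Appendices A and B and does not depend on Section 3.

**Notation** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$. Matrices and tensors otherwise carry the operator norm. As in [12], $M_0(g)$ is the supremum norm of $g$, $M_k(g)$ is the Lipschitz constant of $\nabla^{k-1}g$ for integer $k\ge1$, and $M_{3-\iota}(g)$ is the $(1-\iota)$-Hölder constant of $\nabla^2g$. For $\sigma$ with values in $\mathbb R^{d\times m}$, $F_k(\sigma)$ is the supremum of $\|\nabla^k\sigma(x)[v_1,\dots,v_k]\|_F$ over $x$ and unit vectors $v_i$. Thus $M_k(\sigma)\le F_k(\sigma)\le\sqrt d\,M_k(\sigma)$. The derivative in direction $v$ is $\partial_v$. Finally, $\mathcal C$ is the class of $C^2$ functions with bounded first and second derivatives.

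## 2 Stein's method

### 2.1 Setting up the Stein equation

We use the generator form of Stein's method [16], due to Barbour [2] and Götze [13]. Given Lipschitz coefficients $b:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\mathbb R^{d\times m}$ and a Wiener process $W$, the *Itô diffusion* started at $x$ solves
$$dZ_{t,x}=b(Z_{t,x})\,dt+\sigma(Z_{t,x})\,dW_t,\qquad Z_{0,x}=x. \tag{1}$$
Its semigroup is $P_tf(x)=\mathbb E f(Z_{t,x})$, and its generator is the pointwise limit $\mathcal Au=\lim_{t\downarrow0}(P_tu-u)/t$. Put $a=\sigma\sigma^\top$. The diffusions that [12] builds for a target with density $p$ have generators of the form
$$\mathcal Au=\tfrac1{2p}\langle\nabla,\,p\,(a+c)\nabla u\rangle \tag{2}$$
with $c$ skew-symmetric. The corresponding *Stein equation* for a vector field $g$ is
$$\tfrac1p\langle\nabla,\,p\,(a+c)g\rangle=\bar h,\qquad\text{where }\bar h=h-\mathbb E_P[h(Z)]. \tag{3}$$

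### 2.2 Bounding the Stein factors

**Definition 1** (Wasserstein decay rate [12, Def. 4]). A non-increasing integrable function $r$ on $[0,\infty)$ is a *Wasserstein decay rate* if the laws of $Z_{t,x}$ and $Z_{t,y}$ are always within $L^1$ Wasserstein distance $r(t)|x-y|$. Equivalently,
$$M_1(P_tf)\le r(t)M_1(f)\quad\text{for all Lipschitz } f\text{ and all } t\ge0. \tag{4}$$
We write $s_r=\int_0^\infty r(t)\,dt$.

The following theorem is proved in Appendix A.

**Theorem 2** (Stein factors from Wasserstein decay). *Let the diffusion (1) have invariant measure $P\in\mathcal P_1$ and Wasserstein decay rate $r$. For Lipschitz $h$, set $u_h=-\int_0^\infty P_t\bar h\,dt$.*

*(i) We have $M_1(u_h)\le M_1(h)s_r$ and $\mathcal Au_h=\bar h$. In particular, $g_h=\frac12\nabla u_h$ solves (3) wherever $\mathcal Au_h$ has the form (2). The function $u_h$ is $C^2$ on the open set where $\sigma$ has a right inverse.*

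*Now suppose that $b,\sigma\in\mathcal C$ and that each $\sigma(x)$ has a right inverse $\sigma^{-1}(x)$, with $\kappa=M_0(\sigma^{-1})<\infty$. Define*
$$\gamma_\rho=\rho M_1(b)+\tfrac{\rho^2-2\rho}2M_1(\sigma)^2+\tfrac\rho2F_1(\sigma)^2,\qquad \alpha=\frac{M_2(b)^2}{2M_1(b)+4M_1(\sigma)^2}+2F_2(\sigma)^2 .$$

*(ii) We have*
$$M_2(u_h)\le M_1(h)(\beta_1+\beta_2), \tag{5}$$
*where*
$$\begin{aligned}\beta_1&=r(0)\big(2\kappa+r(0)M_1(\sigma)\kappa+r(0)\sqrt\alpha\big),\\ \beta_2&=r(0)\big(e^{\gamma_2}\kappa+e^{\gamma_2}M_1(\sigma)\kappa+\tfrac23e^{\gamma_4}\sqrt\alpha\big)s_r .\end{aligned}$$

*(iii) For every $\iota\in(0,1)$,*
$$M_{3-\iota}(u_h)\le M_1(h)\,\frac1K\Big(\frac1\iota+s_r\Big), \tag{6}$$
*where $K>0$ depends only on upper bounds for $M_1(b)$, $M_2(b)$, $F_1(\sigma)$, $F_2(\sigma)$, $\kappa$, and $s_r$.*

*Remarks.*

1. In [12], (5) assumes locally Lipschitz second derivatives of $b$ and $\sigma$, and $h\in\mathcal C$. The bound (6) further assumes locally Lipschitz third derivatives of $b$ and $\sigma$, and bounded third derivatives of $h$. None of this is needed here. As in [12], the bounds are vacuous if $M_2(b)$, $F_2(\sigma)$, or $\kappa$ is infinite.

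2. The statement in [12] asserts $u_h\in C^2$ with no invertibility condition on $\sigma$. In that generality the assertion is false (Example 1), which is why (i) includes the condition.

3. In [12], $K$ is said to depend only on $M_{1:3}(\sigma)$, $M_{1:3}(b)$, $\kappa$, and $r$. Since $F_k(\sigma)\le\sqrt d\,M_k(\sigma)$, part (iii) gives this in each dimension $d$. It cannot hold uniformly in $d$ (Example 2), and the proof in [12] also passes through Frobenius norms.

4. The proof also gives
$$M_2(u_h)\le4M_1(h)\,s_r\big(\kappa\sqrt{\gamma_4}+\sqrt{\alpha/\gamma_4}\big). \tag{7}$$

## 3 Necessity of the two qualifications

### 3.1 Degenerate $\sigma$

**Example 1** (Underdamped Langevin diffusion). Let $dX_t=Y_t\,dt$ and $dY_t=-(X_t+Y_t)\,dt+\sqrt2\,dW_t$. The invariant measure is standard Gaussian on $\mathbb R^2$. The drift matrix is stable, so synchronous coupling gives an exponential decay rate.

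Take $h(x,y)=|x|$. From the starting point $(x,0)$ we have $X_t\sim\mathcal N(m_tx,\nu_t)$, where $m_t\to1$ and $\nu_t\sim\frac23t^3$ as $t\downarrow0$. Thus $x\mapsto P_th(x,0)$ is convex, with second derivative $m_t^2\sqrt{2/(\pi\nu_t)}$ at $0$. Fatou's lemma gives
$$\liminf_{\epsilon\to0}\frac{2u_h(0,0)-u_h(\epsilon,0)-u_h(-\epsilon,0)}{\epsilon^2}\ge\int_0^\infty m_t^2\sqrt{\frac2{\pi\nu_t}}\,dt=\infty .$$
Hence $u_h\notin C^2$.

### 3.2 Growing dimension

**Example 2** (Operator norms do not control $K$). For $\omega\ge2$ and $n\ge\omega^6$, consider on $\mathbb R\times\mathbb R^n$ the diffusion
$$dY_t=-Y_t\,dt+\sqrt2\,dB_t,\qquad dX_t=-X_t\,dt+\sqrt{2+2n^{-1/2}\cos(\omega Y_t)}\;dW_t,$$
with $B$ and $W$ independent. The quantities $M_{1:3}(b)$, $M_{1:3}(\sigma)$, and $\kappa$ are bounded by an absolute constant. The drift is dissipative and the noise is smooth, bounded, and uniformly elliptic, so there is an invariant measure in $\mathcal P_1$.

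We first find a decay rate that does not depend on $n$ or $\omega$. Put $\lambda_t=1-e^{-2t}$ and $J_t=\int_0^te^{-2(t-s)}\cos(\omega Y_s)\,ds$. Given the path of $Y$, the vector $X_t$ has the law of $e^{-t}x+\sqrt{A_t}\,G$, where $G$ is standard normal and $A_t=\lambda_t+2J_t/\sqrt n\ge\lambda_t/2$.

Couple two copies by using the same $G$ and reflecting $B$ until the time $\tau$ at which $Y$ and $Y'$ meet. Then $\mathbb E|Y_t-Y_t'|=e^{-t}|y-y'|$, and the reflection principle gives $\mathbb P(\tau>s)\le|y-y'|/\sqrt{2\pi(e^{2s}-1)}$. Therefore
$$\sqrt n\,\mathbb E\big|\sqrt{A_t}-\sqrt{A_t'}\big|\le2\sqrt{2/\lambda_t}\int_0^te^{-2(t-s)}\,\mathbb P(\tau>s)\,ds\le\tfrac2{\sqrt\pi}e^{-t}|y-y'| ,$$
and $r(t)=3e^{-t}$ is a decay rate.

Now take the smooth $1$-Lipschitz function $h(y,x)=n^{-1/2}\sum_i\cos x_i$, and set $\phi(y)=\omega^2(u_h(y/\omega,0)-u_h(0,0))$. We have $P_th(y,0)=\sqrt n\,\mathbb Ee^{-\lambda_t/2-J_t/\sqrt n}$ and $\mathbb E\cos(\omega Y_s)=e^{-\omega^2\lambda_s/2}\cos(\omega e^{-s}y)$. Writing $k(s)=\int_s^\infty e^{-2(t-s)-\lambda_t/2}dt>0$, we obtain by dominated convergence
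$$\lim_{n\to\infty}\phi(y)=\omega^2\int_0^\infty k(s)e^{-\omega^2\lambda_s/2}\big(\cos(e^{-s}y)-1\big)\,ds .$$
The substitution $z=\omega^2\lambda_s/2$ shows that this tends to $k(0)(\cos y-1)$ as $\omega\to\infty$. On the other hand, $M_{5/2}(\phi)\le\omega^{-1/2}M_{5/2}(u_h)$. If $M_{5/2}(u_h)$ were bounded over the family, all third differences of the cosine would vanish. So no single $K$ serves the whole family.

## 4 Connections and conclusions

We have derived the Stein factor bounds of [12] from the first two derivative flows, the Itô isometry, and a geometric series.

**Alternative proofs.** The closest work after [12] is that of Fang, Shao, and Xu [8, Thm. 3.1]. They obtain a log-Lipschitz Hessian, which is the modulus that (6) gives on optimizing $\iota$. They treat constant $\sigma$ and a uniformly dissipative $C^2$ drift, which may grow superlinearly, using second-order Malliavin integration by parts. They also remark that the third derivative cannot be removed from the interpolation argument of [12] (see [8, Rem. 3.2]).

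Gallouët, Mijoule, and Swan [10] treat the Gaussian target through its explicit kernel, and an example of Raič [15] shows that the logarithm is needed there. Erdogdu, Mackey, and Shamir [7] extend the semigroup approach of [12] to fourth derivatives under more smoothness. Interior Schauder estimates allow rougher coefficients [14, 17], but give bounds that grow with $|x|$ or depend on local norms of the coefficients.

**Origins of the ingredients.** Lemma 3 is the usual Grönwall computation. We repeat it with the choices made in [12], so that the constants agree. Splitting off a short final time interval follows [4, 12], and our use of (9) parallels the resolvent identity in [8, Prop. 6.1].

The martingale (17) is also the starting point of Elworthy and Li [6]. Bounding a derivative by a time average of a martingale's energy is the idea behind the reverse Poincaré inequality [1, Sec. 4.7] and the gradient bounds of Delbaen, Hu, and Bao [5]. We apply it also to the difference of two such martingales.

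Deducing smoothness from a rate of approximation by dyadic telescoping is the classical method of Bernstein and Zygmund [18]; see [3] for semigroups. The step we have not seen elsewhere is the estimate (16), which lets this method act directly on the Hessian of $u_h$.

## Appendix A Proof of Theorem 2

By scaling, assume $M_1(h)\le1$, and write $u=u_h$.

**Solving the Poisson equation.** The invariance of $P$ and (4) give
$$|P_t\bar h(x)|=\big|\mathbb E_P[P_th(x)-P_th(Z)]\big|\le r(t)\,\mathbb E_P|x-Z|. \tag{8}$$
So $u$ is well defined, and $M_1(u)\le s_r$ by (4). The bound (8) also justifies Fubini's theorem in $P_tu=-\int_t^\infty P_s\bar h\,ds$. Hence
$$u=P_tu-\int_0^tP_s\bar h\,ds\qquad\text{for all }t\ge0. \tag{9}$$
Since $s\mapsto P_s\bar h(x)$ is continuous, $(P_tu-u)/t\to\bar h$ as $t\downarrow0$. That is, $\mathcal Au=\bar h$.

We record one more consequence of (4). Taking expectations in (1) gives $x=\mathbb EZ_{t,x}-\int_0^tP_sb(x)\,ds$. The right side has Lipschitz constant at most $r(t)+s_rM_1(b)$. Letting $t\to\infty$, we find
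$$s_rM_1(b)\ge1. \tag{10}$$

**Continuity of $\nabla^2u_h$.** As in [12], this qualitative claim is a matter of classical theory. Parts (ii) and (iii) will not use it. Let $Lf=\langle b,\nabla f\rangle+\frac12\operatorname{tr}(a\nabla^2f)$, and let $D$ be an open ball with $a$ positive definite on $\bar D$. Since $a$, $b$, and $\bar h$ are Lipschitz on $\bar D$ and $u$ is continuous, there is $\tilde u\in C^2(D)\cap C(\bar D)$ with $L\tilde u=\bar h$ in $D$ and $\tilde u=u$ on $\partial D$ [11, Thm. 6.13].

Fix $x\in D$. By (9) and the Markov property, $u(Z_{t,x})-\int_0^t\bar h(Z_{s,x})\,ds$ is a martingale. Itô's formula for $\tilde u$ then shows that $(u-\tilde u)(Z_{t,x})$, stopped on leaving $D$, is a bounded martingale. The exit time is finite by ellipticity, and the martingale vanishes at that time. So $u=\tilde u$ on $D$, which completes (i).

**Derivative flows and smoothing.** From here on we assume the hypotheses of (ii) and (iii). Fix $x$ and a unit vector $v$, and write $Z_t=Z_{t,x}$. We use the textbook theorem on differentiability in the starting point, which needs no ellipticity [9, Ch. 5, Secs. 5–6]. It says that, for $b,\sigma\in\mathcal C$, the map $\epsilon\mapsto Z_{t,x+\epsilon v}$ is twice differentiable in $L^2$, and its derivatives $V_t$ and $U_t$ at $0$ solve
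$$\begin{aligned}dV&=\nabla b[V]\,dt+\nabla\sigma[V]\,dW, & V_0&=v,\\ dU&=(\nabla b[U]+\nabla^2b[V,V])\,dt+(\nabla\sigma[U]+\nabla^2\sigma[V,V])\,dW, & U_0&=0,\end{aligned}$$
with coefficients evaluated at $Z_t$. Moreover, for $f\in\mathcal C$, the function $P_tf(x)$ is a $C^{1,2}$ solution of $\partial_tP_tf=LP_tf$, and
$$\partial_vP_tf(x)=\mathbb E\langle\nabla f(Z_t),V_t\rangle, \tag{11}$$
$$\partial_v^2P_tf(x)=\mathbb E\big[\langle\nabla^2f(Z_t)V_t,V_t\rangle+\langle\nabla f(Z_t),U_t\rangle\big]. \tag{12}$$

The next two lemmas are proved in Appendix B. The first shows in particular that $P_t$ maps $\mathcal C$ into itself.

**Lemma 3** (Flow moments). *For $t\ge0$ and $\rho\in\{2,4\}$,*
$$\mathbb E|V_t|^\rho\le e^{\gamma_\rho t},\qquad\|U_t\|^2\le\alpha te^{\gamma_4t},\qquad\|V_t-v\|\le\big(M_1(b)t+F_1(\sigma)\sqrt t\big)e^{\gamma_2t/2}.$$

**Lemma 4** (Smoothing). *For $t>0$,*
$$M_1(P_tf)\le\kappa\,t^{-1/2}e^{\gamma_2t/2}M_0(f)\quad\text{for bounded continuous } f, \tag{13}$$
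$$M_2(P_tf)\le\psi(t)M_1(f)\quad\text{for } f\in\mathcal C, \tag{14}$$
*where $\psi(t)=\kappa\big(t^{-1/2}+M_1(\sigma)\big)e^{3\gamma_2t/4}+\frac23\sqrt{\alpha t}\,e^{3\gamma_4t/4}$.*

**Boundedness of $\nabla^2u_h$.** Assume for now that $h\in\mathcal C$. By (14) and (4), $M_2(P_th)$ is at most $\psi(t)$ for $t\le1$ and at most $\psi(1)r(t-1)$ for $t\ge1$. This bound is integrable, so $u\in\mathcal C$ by dominated convergence. Applying (14) to both terms of (9) gives
$$M_2(u)\le s_r\psi(T)+\int_0^T\psi(t)\,dt\qquad\text{for every }T>0. \tag{15}$$
We evaluate this bound at the end of the proof.

**Hölder continuity of $\nabla^2u_h$.** Let $C$ denote constants depending only on the upper bounds listed in (iii). These also bound $\alpha$, by (10). Put $w=\partial_v^2u$, which is continuous and bounded by $C$. Differentiate (9) twice, use (12) for $P_tu$, and subtract $P_tw(x)=\mathbb E\langle\nabla^2u(Z_t)v,v\rangle$. This gives
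$$(w-P_tw)(x)=\mathbb E\big[\langle\nabla^2u(Z_t)(V_t-v),V_t+v\rangle+\langle\nabla u(Z_t),U_t\rangle\big]-\int_0^t\partial_v^2P_sh(x)\,ds .$$
For $t\le1$, each of $\|V_t-v\|$, $\|U_t\|$, and $\int_0^t\psi$ is at most $C\sqrt t$. Therefore
$$M_0(w-P_tw)\le C\sqrt t\qquad\text{for }t\le1. \tag{16}$$

Let $w_0=P_1w$. For $j\ge1$ and $t=2^{-j}$, let
$$w_j=P_t(w-P_tw)=P_tw-P_{2t}w .$$
The partial sums $w_0+\dots+w_j=P_{2^{-j}}w$ converge pointwise to $w$. By (16) and (13), $M_0(w_j)\le C2^{-j/2}$ and $M_1(w_j)\le C$ for all $j\ge0$. Hence
$$|w(x)-w(y)|\le C\sum_{j\ge0}\min\big(|x-y|,2^{-j/2}\big)\le C|x-y|^{1-\iota}\sum_{j\ge0}2^{-j\iota/2}\le\frac{4C}\iota|x-y|^{1-\iota}.$$
The matrix $\nabla^2u(x)-\nabla^2u(y)$ is symmetric, so the supremum over $v$ gives (6) with $K=1/(4C)$.

**Lipschitz test functions.** For general $h$, mollification gives $1$-Lipschitz functions $h_n\in\mathcal C$ converging uniformly to $h$. By (8) and dominated convergence, $u_{h_n}\to u$ pointwise. The gradients of the $u_{h_n}$ are uniformly bounded, and their Hessians are uniformly bounded and equicontinuous. By Arzelà–Ascoli, a subsequence converges in $C^2$ on compact sets. So $u$ inherits (6) and (15), and (iii) is proved.

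**The constants $\beta_1$ and $\beta_2$.** Let $\gamma\in\{\gamma_2,\gamma_4\}$, so that $s_r\ge2/\gamma$ by (10). For $\ell\ge-\frac12$,
$$\int_0^1t^\ell(e^{3\gamma t/4}-1)\,dt\le\tfrac23(e^{3\gamma/4}-1)\le\tfrac12e^{7\gamma/8}\le2\int_{3/4}^1e^{\gamma t}dt\le s_r(e^\gamma-e^{3\gamma/4}).$$
The first and third steps use the convexity of the exponential. The second is $4z^6-3z^7\le4$ for $z=e^{\gamma/8}$, which holds because the left side peaks at $z=8/7$ with a value below $2$. Rearranging,
$$s_re^{3\gamma/4}+\int_0^1t^\ell e^{3\gamma t/4}dt\le s_re^\gamma+\frac1{\ell+1}.$$
Apply this to the three terms of $\psi$ in (15), with $T=1$, to get
$$M_2(u)\le2\kappa+M_1(\sigma)\kappa+\tfrac49\sqrt\alpha+s_r\big(e^{\gamma_2}\kappa+e^{\gamma_2}M_1(\sigma)\kappa+\tfrac23e^{\gamma_4}\sqrt\alpha\big).$$
This is at most $\beta_1+\beta_2$, since (4) forces $r(0)\ge1$. This proves (ii). ∎

*Remark.* For (7), take $T=1/\gamma_4\le s_r/4$ in (15). Since $\sqrt t\,\psi(t)$ is non-decreasing, $\int_0^T\psi\le2T\psi(T)$, and so $M_2(u)\le\frac32s_r\psi(T)$. Now insert $\gamma_2\le\gamma_4/2$ and $M_1(\sigma)\le\sqrt{\gamma_4}/2$.

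## Appendix B Proofs of Lemmas 3 and 4

### B.1 Proof of Lemma 3: Flow moments

The equations for $V$ and $U$ are linear with bounded coefficients, so all moments are finite. By Itô's formula, the drift of $|V|^\rho$ is at most $\gamma_\rho|V|^\rho$. With $\eta=2M_1(b)+4M_1(\sigma)^2$, Young's inequality bounds the drift of $|U|^2$ by
$$\big(2M_1(b)+2F_1(\sigma)^2+\eta\big)|U|^2+\big(M_2(b)^2/\eta+2F_2(\sigma)^2\big)|V|^4=\gamma_4|U|^2+\alpha|V|^4 .$$
Grönwall's inequality gives the first two claims. The third follows from the first, the equation for $V$, and the Itô isometry. ∎

### B.2 Proof of Lemma 4: Smoothing

Fix $t>0$ and $f\in\mathcal C$, and put $\mu=\gamma_2/2$, so that $\|V_s\|\le e^{\mu s}$. For $s\in[0,t]$, let
$$f_s=P_{t-s}f\in\mathcal C\qquad\text{and}\qquad H_s=\sigma^\top\nabla f_s .$$
Itô's formula and the backward equation give
$$f(Z_{t,x})=P_tf(x)+\int_0^t\langle H_s(Z_{s,x}),dW_s\rangle. \tag{17}$$
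The integral is square integrable because $H_s$ has linear growth. We will use $P_tf=P_sf_s$ for every $s$, together with the inequality $|\xi|\le\kappa|\sigma^\top\xi|$, which follows from $\xi=(\sigma^{-1})^\top\sigma^\top\xi$.

**The gradient bound.** By mollification, it suffices to prove (13) for bounded $f\in\mathcal C$. Applying (11) to $P_sf_s$ gives
$$|\partial_vP_tf(x)|\le\kappa e^{\mu t}\|H_s(Z_s)\|\qquad\text{for every }s\in[0,t].$$
The Itô isometry in (17) gives $\int_0^t\|H_s(Z_s)\|^2ds\le M_0(f)^2$. Squaring the display and averaging over $s$ proves (13).

**The Hessian bound.** Assume $M_1(f)\le1$, so that $M_1(f_s)\le e^{\mu(t-s)}$ by (11). Subtract (17) at $x$ from (17) at $y=x+\epsilon v$. The isometry gives
$$\int_0^t\|H_s(Z_{s,y})-H_s(Z_{s,x})\|^2ds=\operatorname{Var}\big(f(Z_{t,y})-f(Z_{t,x})\big)\le\|Z_{t,y}-Z_{t,x}\|^2 .$$
Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $H_s\in C^1$, the difference quotients on the left converge in probability, and Fatou's lemma yields
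$$\int_0^tq_s^2\,ds\le e^{2\mu t},\qquad\text{where }q_s=\|\nabla H_s(Z_s)[V_s]\|. \tag{18}$$

By the product rule, $\sigma^\top\nabla^2f_s\,V=\nabla H_s[V]-(\nabla\sigma[V])^\top\nabla f_s$. Hence
$$\|\nabla^2f_s(Z_s)V_s\|\le\kappa\big(q_s+M_1(\sigma)e^{\mu t}\big).$$
Now apply (12) to $P_sf_s$, and use Cauchy–Schwarz and Lemma 3. For every $s\in[0,t]$,
$$e^{-\mu s}|\partial_v^2P_tf(x)|\le\kappa q_s+\kappa M_1(\sigma)e^{\mu t}+\sqrt{\alpha s}\;e^{\mu t+(\gamma_4/2-2\mu)s}.$$
Since $\gamma_4\ge4\mu$, the last exponent is at most $(\gamma_4/2-\mu)t$. Integrate over $s$. On the left, $\int_0^te^{-\mu s}ds\ge te^{-\mu t/2}$ by Jensen's inequality. On the right, $\int_0^tq_s\,ds\le\sqrt t\,e^{\mu t}$ by (18). We obtain
$$|\partial_v^2P_tf(x)|\le\kappa\big(t^{-1/2}+M_1(\sigma)\big)e^{3\mu t/2}+\tfrac23\sqrt{\alpha t}\,e^{(\gamma_4-\mu)t/2}\le\psi(t).$$
The supremum over $x$ and $v$ gives (14). ∎
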